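# Only conic activations keep random deep networks simple at every depth and weight scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which activation functions force a random deep network to have a simple decision boundary, whatever its depth, width and weight magnitudes. We count the sign changes of the output along a line, and assume only that the law of the parameters is invariant under the sign flip of each hidden unit. If $\phi(t)=at\pm\sqrt{\alpha t^2+\beta}$, the expected count is at most one, and the Gaussian noise sensitivity is at most that of a halfspace. This family contains ReLU and the smooth squareplus activation. For every other continuous activation, the expected count can be $(3/2)^d$ with $2d$ hidden units. The same classification holds for independent symmetric weights among activations which vanish at zero, are bounded, or are asymptotic to ReLU. In particular, softplus and squareplus lie on opposite sides of it.

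## 1 Introduction

A neural network with random parameters tends to compute a simple function, and this *simplicity bias* is a prominent candidate explanation for generalisation [19]. For infinitely wide ReLU networks, De Palma, Kiani and Lloyd [6] quantify it by the stability of the predicted label under changes to the input. The bias is not shared by all architectures. Wide sigmoidal networks become chaotic when their weights are large [15, 20], and the expected size of their decision boundaries can grow exponentially with depth [7]. At finite width, deep networks with the sign activation are noise sensitive [11] and hard to learn from statistical queries [4]. Finite-width estimates for the geometry of ReLU networks assume bounds on gradients and bias densities [10], or Gaussian parameters [14].

In an experimental comparison of architectures, Teney et al. [17] found that ReLU stands out among the activations they tested: its bias survives increases in both depth and weight magnitude. This raises a classification problem which, to our knowledge, has remained open. *Which activations have a simplicity bias that no choice of depth, width or weight magnitudes can remove?*

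Scale invariance suggests that the answer should be the positively homogeneous activations, that is, the leaky ReLUs. We show that this is incorrect. What matters is whether the graph of the activation and its reflection through the origin together form a conic. For ReLU they form a pair of lines. For squareplus, $\frac12(t+\sqrt{t^2+\beta})$ [2], they form a hyperbola.

Several of our techniques have earlier sources. Hanin and Nica [9] and Price and Tanner [16] replace Gaussian calculations by a sign symmetry of the weights, to study gradients and trajectory lengths in ReLU networks. Dedieu, Malajovich and Shub [5] average a degree bound over sign choices in linear programming. Multiplying over the signs of square roots is the classical way to eliminate them, see for example [13]. The passage from root counts on circles to noise sensitivity is due to Kane [12], and composing oscillating maps is familiar from depth separation [18].

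**Contributions:**

1. For conic activations, we bound the expected number of sign changes and the noise sensitivity by those of a linear classifier. There is no assumption on depth, width, scale, moments or densities (Theorem 2(a), Corollaries 1 and 2).
2. We prove that every other continuous activation admits exponential growth with depth, at a universal rate (Theorem 2(b)).
3. We obtain exponential growth with independent weights for three classes of non-conic activations, which include tanh, sigmoid, ELU, GELU, SiLU and softplus (Theorem 3).

### 1.1 Notation

The activation $\phi:\mathbb R\to\mathbb R$ is always continuous, and $t_+=\max(t,0)$. A network with input $x\in\mathbb R^n$ and $N$ hidden units computes

$$h_i=b_i+a_i^\top x+\sum_{j<i}w_{ij}\,\phi(h_j)\quad(1\le i\le N+1),\qquad f(x)=h_{N+1}.$$

Fully connected and residual networks are special cases. The label $F(x)$ is $1$ if $f(x)>0$, and $-1$ otherwise.

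To *flip* a hidden unit is to negate its bias, its incoming weights and its outgoing weights. For $\varepsilon\in\{\pm1\}^N$, let $f_\varepsilon$ be the function obtained by flipping the units with $\varepsilon_i=-1$. Equivalently, $f_\varepsilon$ has the original parameters, and its $i$-th unit uses the activation $\phi_{\varepsilon_i}(t):=\varepsilon_i\phi(\varepsilon_it)$.

**Definition 1.** A random network is **symmetric** if the law of its parameters is invariant under the flip of each hidden unit. It is **independent** if all its parameters are independent and each has a law symmetric about $0$. An independent network may also contain linear units, whose activation is the identity.

Substituting away the linear units turns an independent network into a symmetric one. Thus centred Gaussian and uniform initialisations, and their sparse or quantised symmetric variants, are covered. So are Haar orthogonal layers and residual blocks with fixed skip connections. Shared weights are not covered. For a symmetric network and a nonnegative functional $\Phi$,

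$$\mathbb E\,\Phi(f)=\mathbb E\Big[2^{-N}\sum_\varepsilon\Phi(f_\varepsilon)\Big].\tag{1}$$

**Definition 2.** An activation is **conic** if $\phi(t)=at\pm\sqrt{\alpha t^2+\beta}$ for some $a\in\mathbb R$, some $\alpha,\beta\ge0$ and a fixed choice of sign. When $\beta=0$ we call it a leaky ReLU.

**Definition 3.** The number of **sign changes** $S(g)$ of a continuous function $g$ on an interval is the supremum of those $m\ge 0$ for which there are $t_0<\dots<t_m$ with $g(t_{i-1})g(t_i)<0$ for $1\le i\le m$. The interval is $\mathbb R$ unless stated otherwise.

Finally, the Gaussian noise sensitivity of a random network at angle $\theta\in[0,\pi]$ is

$$\mathrm{NS}_\theta=\mathbb P\big(F(X)\ne F(X\cos\theta+X'\sin\theta)\big),$$

where $X,X'$ are standard Gaussian vectors, independent of each other and of the network. A halfspace through the origin has $\mathrm{NS}_\theta=\theta/\pi$.

## 2 Expected Sign Changes in Random Networks

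At infinite width, label stability is governed by a scalar recursion. The following statement combines the Gaussian process limit with the formula for the probability that two correlated Gaussians differ in sign.

**Theorem 1** ([3, 8, 15]). *Let $\phi\not\equiv0$ be Lipschitz and let $\sigma>0$. For standard Gaussians $Z,Z_\rho$ with correlation $\rho$, put $q=\mathbb E\,\phi(\sigma Z)^2$ and $\kappa(\rho)=q^{-1}\mathbb E[\phi(\sigma Z)\phi(\sigma Z_\rho)]$. Consider a fully connected network without biases, with $d$ hidden layers of width $\ell$. Let its weights be independent centred Gaussians, of variance $\sigma^2$ in the first layer and $\sigma^2/(q\ell)$ afterwards. Then for unit vectors $x,y$,*

$$\lim_{\ell\to\infty}\mathbb P\big(F(x)\neq F(y)\big)=\frac1\pi\arccos\kappa^{\circ d}(x^\top y).$$

For conic activations we obtain a bound which needs neither a limit nor any tuning of the variances.

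**Corollary 1 (Gaussian networks of any shape).** *Let $\phi$ be conic. Consider a fully connected network of any depth and any widths, with independent centred Gaussian weights and biases whose variances depend arbitrarily on the layer. If $x,y$ have the same nonzero norm and make an angle $\theta$, then*

$$\mathbb P\big(F(x)\ne F(y)\big)\le\theta/\pi.$$

*On $\{\pm1\}^n$, negating each bit independently with probability $\delta$ therefore changes the label with probability at most $\sqrt\delta$.*

When the inputs are Gaussian, the weights need not be. The resulting bound characterises the conic activations, and it gives a bias towards low polynomial degree.

**Corollary 2 (Noise stability of symmetric networks).** *If $\phi$ is conic, every symmetric network has $\mathrm{NS}_\theta\le\theta/\pi$. Moreover, for $j\ge1$, the expected squared norm of the part of $F$ of Hermite degree at least $j$ is at most $2/\sqrt j$. If $\phi$ is not conic, there is no constant $C$ such that $\mathrm{NS}_\theta\le C\theta$ for all symmetric networks and all $\theta$.*

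The reason for these bounds is that the $2^N$ functions $f_\varepsilon$ are the branches of one algebraic equation of degree $2^N$. Together they have at most $2^N$ sign changes on a line, so a random branch has at most one on average. Conversely, this count already fails with two hidden units unless the activation is conic. Both corollaries follow from the general result below.

**Theorem 2 (Classification of activations).** *Let $\phi$ be continuous.*

*(a) If $\phi$ is conic, then for every symmetric network and every polynomial trajectory $\gamma:\mathbb R\to\mathbb R^n$ of degree at most $D$,*

$$\mathbb E\,S(f\circ\gamma)\le D.$$

*(b) If $\phi$ is not conic, then for every $d\ge1$ there is a symmetric network with scalar input and at most $2d$ hidden units such that*

$$\mathbb E\,S\big(f|_{[-1,1]}\big)\ge(3/2)^d.$$

Part (a) is sharp already for affine $f$. The networks in part (b) have one random sign per unit. For the activations in common use, growth persists when every parameter has its own random sign.

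**Theorem 3 (Independent weights).** *Suppose that $\phi$ is not conic, and that at least one of the following holds:*

1. $\phi(0)=0$;
2. *$\phi$ is bounded;*
3. *$\phi(t)-t_+\to0$ as $t\to\pm\infty$.*

*Then for every $d\ge1$ there is an independent network with scalar input, at most $2d$ nonlinear units and at most $d$ linear units, such that $\mathbb E\,S(f|_{[-1,1]})\ge(17/16)^d$.*

**Remark.** The conic activations which vanish at zero are the leaky ReLUs, so within that class they are indeed the only ones with a bias independent of depth and scale. Appendix B shows that, for Lipschitz activations, this is visible already in standard Gaussian networks. Appendix C shows that Theorem 3 requires some hypothesis beyond $\phi$ not being conic.

## 3 Proof of Theorem 2

The proof has three stages. The first proves (a) by counting the roots of a product over all flips. The second uses networks with one hidden unit to reduce (b) to convex activations, and the third treats these with two hidden units. Lemmas 1–3 are stated and proved in Appendix A.

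*Proof.* **Stage 1.** Let $\phi$ be conic and fix the parameters. We claim that $\prod_\varepsilon f_\varepsilon(x)$ is a polynomial in $x$ of degree at most $2^N$.

We use induction on $N$, for all input dimensions at once. If $N=0$ then $f$ is affine. Otherwise, regard the output $z$ of the first unit as an additional input. The product over the flips of the other $N-1$ units is then a polynomial $Q(x,z)$ of degree at most $2^{N-1}$. The two values $\phi_{\pm1}(h_1)$ are $ah_1+r$ and $ah_1-r$, where $r^2=\alpha h_1^2+\beta$ and $h_1$ is affine in $x$. Hence

$$\prod_\varepsilon f_\varepsilon(x)=Q(x,ah_1+r)\,Q(x,ah_1-r).$$

As a polynomial in $(x,r)$, the right side has degree at most $2^N$ and is even in $r$. Substituting $\alpha h_1^2+\beta$ for $r^2$ does not increase the degree, which proves the claim.

Let $c$ differ from the finitely many numbers $f_\varepsilon(\gamma(0))$. By the claim applied to $f-c$,

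$$P(t)=\prod_\varepsilon\big(f_\varepsilon(\gamma(t))-c\big)$$

is a nonzero polynomial of degree at most $D2^N$. Each factor is locally Lipschitz. If $m$ factors vanish at $t_0$, then $P(t)=O(|t-t_0|^m)$, so $t_0$ is a root of multiplicity at least $m$. Therefore

$$\sum_\varepsilon\#\{t:f_\varepsilon(\gamma(t))=c\}\le D\,2^N.\tag{2}$$

Any finite collection of sign changes survives the subtraction of a sufficiently small $c$. It follows that $\sum_\varepsilon S(f_\varepsilon\circ\gamma)\le D2^N$, and (1) gives (a).

**Stage 2.** For (b), it is enough to find a fixed scalar network $g$ with $N\le2$ hidden units such that

$$2^{-N}\sum_\varepsilon S(g_\varepsilon)\ge3/2.\tag{3}$$

Indeed, we can then compose $d$ rescaled copies of $g$ and flip every unit independently with probability $1/2$. The resulting network is symmetric, and Lemma 1 gives the required growth. We therefore assume that no such $g$ exists, and deduce that $\phi$ is conic.

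Replacing $\phi(t)$ by $c\phi(t)+at$ with $c\ne0$ affects neither this assumption nor the conclusion. The flipped activation becomes $c\phi_\varepsilon(t)+at$, and the linear term can be absorbed into the skip connections.

For an affine function $A$, the failure of (3) for $g=\phi-A$ gives

$$S(\phi-A)+S(\phi_{-1}-A)\le2.\tag{4}$$

By Lemma 2, $\phi$ is convex or concave. Affine functions are conic, so we may assume that $\phi$ is convex, with limiting slopes $-\infty\le s_-<s_+\le\infty$.

For $s\in(s_-,s_+)$, the function $g(t)=\phi(t)-st$ tends to $+\infty$ at both ends. If it were negative somewhere, both $g$ and $\phi_{-1}(t)-st=-g(-t)$ would have two sign changes, contrary to (4). Thus $\phi(t)\ge st$ for all $t$ and all such $s$. Taking $t=\pm1$ shows that $s_\pm$ are finite. Passing to $(\phi(t)-s_-t)/(s_+-s_-)$, we may assume that

$$\phi\text{ is convex, with limiting slopes }0\text{ and }1,\text{ and }\phi(t)\ge t_+.\tag{5}$$

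**Stage 3.** On the $(t,y)$-plane we use the linear coordinates $u=y$ and $v=y-t$, and we set

$$\Gamma(t)=(t,\phi(t)),\qquad G(t,y)=y-\phi(t).$$

The sign of $G$ records whether a point lies above or below the graph $\Gamma$. By (5), this graph lies in the quadrant $u,v\ge0$. Along it, put

$$p(t)=uv=\phi(t)(\phi(t)-t),\qquad J=\{t:p(t)>0\},\qquad r(t)=u/v\quad(t\in J).$$

Suppose that $\phi$ is not conic. By Lemma 3(i) there are $t_1<t_2$ in $J$ with $p(t_1)\ne p(t_2)$. Let $k=\sqrt{r(t_1)r(t_2)}$, and define a linear map $M$ and a function $g$ by

$$M:(u,v)\mapsto(kv+\eta_1u,\ u/k+\eta_2v),\qquad g(t)=G(M\Gamma(t)).$$

Lemma 3(iii) gives $g(t_1)g(t_2)<0$ when $\eta_1=\eta_2=0$, and hence whenever $\eta_1,\eta_2$ are small.

Since $\phi(t)=t_++o(|t|)$, we have $G=\min(u,v)+o(|u|+|v|)$ at infinity. In the coordinates $(u,v)$, the vector $\Gamma(t)/|t|$ tends to $(1,0)$ as $t\to+\infty$, and to $(0,1)$ as $t\to-\infty$. Consequently

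$$\lim_{t\to+\infty}\frac{g(t)}{|t|}=\min(\eta_1,1/k),\qquad\lim_{t\to-\infty}\frac{g(t)}{|t|}=\min(k,\eta_2).$$

Choose $\eta_1,\eta_2$ small and nonzero, with signs opposite to those of $g(t_2)$ and $g(t_1)$ respectively. Then $S(g)\ge3$.

If $(m_{ij})$ is the matrix of $M$ in the coordinates $(t,y)$, then

$$g(t)=m_{21}t+m_{22}\phi(t)-\phi\big(m_{11}t+m_{12}\phi(t)\big).$$

This is a network with two hidden units. Flipping both gives $-g(-t)$, which also has at least three sign changes. The average in (3) is thus at least $6/4$, a contradiction. $\square$

We can now derive the corollaries. Let $\phi$ be conic, and let $\gamma(t)=x\cos t+x'\sin t$ for $t\in\mathbb R/2\pi\mathbb Z$. The product $P$ of Stage 1 is now a nonzero trigonometric polynomial of degree at most $2^N$, so (2) holds with $D=2$.

If the labels of $f_\varepsilon$ at $\gamma(s)$ and $\gamma(s+\theta)$ differ, then $f_\varepsilon\circ\gamma$ takes every sufficiently small value $c>0$ on $[s,s+\theta]$. A given point belongs to this arc for a set of $s$ of measure $\theta$. Letting $c\downarrow0$ in (2), and using Fatou's lemma and (1), we obtain

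$$\frac1{2\pi}\int_0^{2\pi}\mathbb P\big(F(\gamma(s))\ne F(\gamma(s+\theta))\big)\,ds\le\frac\theta\pi.\tag{6}$$

For Corollary 1, let $\gamma$ be a great circle through $x$ and $y$. The first layer is rotation invariant, so the integrand is constant. If $x,y\in\{\pm1\}^n$ differ in $m$ bits, then $\theta/\pi\le\sin(\theta/2)=\sqrt{m/n}$. Jensen's inequality gives the bound $\sqrt\delta$.

For Corollary 2, average (6) over $(x,x')=(X,X')$. The integrand becomes $\mathrm{NS}_\theta$. If $W_i$ is the expected squared norm of the part of $F$ of Hermite degree $i$, then

$$2\,\mathrm{NS}_\theta=\sum_i(1-\cos^i\theta)W_i.$$

At $\theta=\sqrt{2/j}$ we have $0\le\cos\theta\le e^{-1/j}$, so $\sum_{i\ge j}W_i\le2\theta/(\pi(1-e^{-1}))\le2/\sqrt j$.

For the converse, take the network of Theorem 2(b) and $\theta=2\pi/m$. Then $m\,\mathrm{NS}_\theta$ is the expected number of label changes along the points $X\cos i\theta+X'\sin i\theta$, $0\le i\le m$. With probability $e^{-1/2}$ we have $X^2+X'^2>1$. These points then cross $[-1,1]$ twice in cyclic order, in steps tending to zero as $m\to\infty$. Fatou's lemma gives

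$$\liminf_{m\to\infty}\frac\pi\theta\,\mathrm{NS}_\theta\ge e^{-1/2}(3/2)^d,$$

which is unbounded in $d$.

## 4 Proof of Theorem 3

By Lemma 1, it suffices to construct a scalar block with at most two nonlinear units, fixed parameter magnitudes and independent uniform signs, whose expected number of sign changes is at least $17/16$. Consecutive blocks are joined by a linear unit, so that all parameters remain independent. We first try one nonlinear unit, then describe the activations for which this fails, and finally treat those with two units.

*Proof.* **Stage 1.** Negating a function or its argument does not change $S$. The block $\pm\phi(\pm t)\pm st\pm b$ therefore has expected count $\Sigma(s,b)/4$, where

$$\Sigma(s,b)=\sum_{\omega,\omega'\in\{\pm1\}}S\big(\phi(t)+\omega st+\omega'b\big).$$

We are finished whenever $\Sigma(s,b)\ge5$ for some $s,b$.

Suppose that $\phi(0)=0$. As $\phi$ is not a leaky ReLU, $\phi(t)/t$ is not constant on one of the two half-lines. Reflecting $\phi$ does not change $\Sigma$, so we may take this half-line to be $(0,\infty)$. Choose $s$ strictly between two values of the ratio there, with $|s|\notin\{|\phi(1)|,|\phi(-1)|\}$. Then $\phi(t)-st$ is alternately nonzero and zero at five points $-1<0<t_1<t_2<t_3$. Likewise, $\phi(t)+st$ is alternately nonzero and zero at $-1,0,1$.

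For either function $g$ and small $b>0$, the product $(g-b)(g+b)$ alternates in sign along these points. At each step one of its factors changes sign. Hence $\Sigma(s,b)\ge4+2$.

Suppose next that $\phi$ is bounded. It is not constant, so $\phi-b$ has a sign change for some $b$. For small $s\ne0$ of the appropriate sign, $\phi(t)-st-b$ retains this sign change and gains one at each end. Each of the other three functions has opposite signs at $\pm\infty$. Again $\Sigma(s,b)\ge6$.

**Stage 2.** It remains to treat the case in which $\phi(t)-t_+\to0$ and $\Sigma\le4$ everywhere. For $s>0$, both functions $\phi(t)+st\pm b$ change sign, so

$$S(\phi(t)-st-b)+S(\phi(t)-st+b)\le2\qquad(s>0).\tag{7}$$

Taking $b=0$ and $0<s<1$ gives $\phi(t)\ge st$, as before. Thus $\phi(t)\ge t_+$.

Next, $\phi$ is nondecreasing. Otherwise $\phi(t_1)>b>\phi(t_2)\ge0$ for some $b$ and $t_1<t_2$. Since $\phi(-\infty)=0$, the function $\phi-b$ would have three sign changes. These would survive the subtraction of $st$ for small $s>0$, contrary to (7).

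It follows that $S(\phi-A)\le2$ for every affine $A$: by (7) if its slope is positive, and by monotonicity otherwise. Lemma 2 and the behaviour of $\phi$ at infinity now give (5).

We use the notation of Stage 3 in Section 3. Along the graph, $u$ is nondecreasing and $v$ is nonincreasing, so $J$ is an interval. It is nonempty by Lemma 3(i). At its left end $u\to0$, and at its right end $v\to0$. Hence $r$ takes every positive value on $J$.

By Lemma 3(i), there are $t_1,t_1'\in J$ with $p(t_1)\neq p(t_1')$. Choose $t_2\in J$ such that both $r(t_1)r(t_2)$ and $r(t_1')r(t_2)$ exceed $1$. After relabelling, $p(t_1)\ne p(t_2)$. Put

$$k=\sqrt{r(t_1)r(t_2)}>1,\qquad m=k-1/k\in(0,k),$$

$$g_\pm(t)=k(\phi(t)-t)-\phi\big(-kt\pm m\phi(t)\big).$$

Then $g_\pm=G\circ M_\pm\circ\Gamma$, where $M_\pm(u,v)=(kv,(k\mp m)u)$. These functions have three properties.

- Both tend to $0$ at $\pm\infty$, because $\phi(t)-t_+\to0$ and $m<k$.
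- The function $g_+$ takes both signs, by Lemma 3(iii).
- The function $g_-$ is positive somewhere. Indeed, at a point of $J$ with $r(t)=\sqrt{k/(k+m)}$ we have $M_-\Gamma(t)=\sqrt{k(k+m)}\,\Gamma(t)$, and Lemma 3(ii) applies.

We can therefore fix $b>0$ so small that each of

$$g_+-b,\qquad g_++b,\qquad g_--b\tag{8}$$

is negative at some point and positive at a later point.

**Stage 3.** Let $0<\eta<k-m$, and let $\sigma_1,\dots,\sigma_7$ be independent uniform signs. Our block is

$$\sigma_1kt+\sigma_2(k-\eta)z+\sigma_3\,\phi\big(\sigma_4(k-\eta)t+\sigma_5mz\big)+\sigma_6b,\qquad z=\phi(\sigma_7t).$$

After replacing $t$ by $\sigma_7t$ and multiplying by $\sigma_2$, it takes the form

$$B(t)=(k-\eta)\phi(t)+\zeta kt-Y(H(t))+\omega'b,\qquad H(t)=\zeta(k-\eta)t+\omega m\phi(t).$$

Here $\zeta,\omega,\omega'$ are signs, $Y$ is one of the four functions $\pm\phi(\pm\,\cdot\,)$, and the $32$ choices are equally likely. Note that $|Y(H)|\le|H|+\phi(0)$.

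As $t\to-\infty$ we have $|H|=(k-\eta)|t|+o(1)$, so $B$ eventually has the sign of $-\zeta$. As $t\to+\infty$ there are two cases.

If $\zeta=1$, then $B(t)\ge(k-m)t-O(1)$, which is eventually positive. This gives a sign change in $16$ cases.

If $\zeta=-1$, then $H\to-\infty$ and $B=-\eta t-Y(H)+O(1)$. This tends to $-\infty$ when $Y$ is $\phi$, $-\phi$ or $\phi(-\,\cdot\,)$, giving a sign change in $12$ further cases.

Finally, take $\zeta=-1$ and $Y=\phi$. As $\eta\to0$, the function $B$ converges pointwise to $g_\omega+\omega'b$. For small $\eta$, the three choices in (8) therefore give the sign pattern $+,-,+,-$, and each contributes two additional sign changes. Altogether,

$$\mathbb E\,S(B)\ge\frac{16+12+6}{32}=\frac{17}{16}.\qquad\square$$

## 5 An Example

For softplus, $\phi(t)=\log(1+e^t)$, the construction of Section 3 with $k=2$ and $\eta_1=-\eta_2=0.01$ gives

$$g(t)=2.01\,\phi(t)-2t-\phi\big(1.52\,\phi(t)-2.01\,t\big).$$

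Here $g(t)\sim t/100$ at both ends, while $g(-\log3)\approx0.06$ and $g(\log9)\approx-0.10$. Thus $g(t)$ and $-g(-t)$ each have three sign changes, and the four flips of $g$ have at least six in total. With squareplus in place of softplus, no choice of coefficients gives a total above four. Composition turns this discrepancy into an exponential one.

## 6 Conclusion

Among all continuous activations, exactly the conic ones keep the expected number of sign changes on a line bounded over all symmetric random networks. For these the bound is that of a linear classifier, and for all others the growth can be exponential in depth. Neither piecewise linearity nor scale invariance is needed for this form of simplicity bias.

The lower bounds in Theorems 2 and 3 concern expectations, and they use skip connections and specially chosen magnitudes. They do not decide whether softplus networks with i.i.d. Gaussian layers obey a uniform bound. The classification for independent weights also remains open outside the three classes of Theorem 3.

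## Appendix A: Supporting Lemmas

**Lemma 1 (Composition).** *Let $g$ be a random continuous function on $\mathbb R$ with finitely many possible realisations, and suppose $\mathbb E\,S(g)\ge\mu$ for some finite $\mu>0$. Then there are $\lambda,R>0$ such that independent copies $g_1,g_2,\dots$ of $t\mapsto\lambda g(Rt)$ satisfy*

$$\mathbb E\,S\big(g_d\circ\dots\circ g_1|_{[-1,1]}\big)\ge\mu^d\qquad\text{for all }d\ge1.$$

*Proof.* Say that a function has $m\ge1$ *sweeps* if its values are alternately at least $1$ and at most $-1$ along some $m+1$ increasing points of $[-1,1]$, starting with either. For each realisation of $g$, choose a finite integer $0\le K\le S(g)$, in such a way that $\mathbb EK\ge\mu$. Only finitely many points are needed to witness these sign changes. For suitable $R$ and $\lambda$, every realisation of $\lambda g(Rt)$ with $K\ge1$ therefore has $K$ sweeps.

Suppose that a continuous $h$ has $m$ sweeps, at $t_0<\dots<t_m$, and that $\tilde h$ has $K$ sweeps, at $s_0<\dots<s_K$. On each $[t_{i-1},t_i]$, the intermediate value theorem gives increasing points at which $h$ takes the values $s_0,\dots,s_K$, in this order or its reverse. The order alternates with $i$. After deleting the first point in every interval except the first, we see that $\tilde h\circ h$ has $mK$ sweeps.

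The composition thus has at least $K_1\cdots K_d$ sign changes on $[-1,1]$, and these factors are independent. $\square$

**Lemma 2 (Convexity).** *If $S(\phi-A)\le2$ for every affine $A$, then $\phi$ is convex or concave.*

*Proof.* Otherwise there are points $t_0<\dots<t_m$ on which the piecewise linear interpolant of $\phi$ is neither convex nor concave. Let $\Delta_i$ be the jump in its slope at $t_i$. Choose $0<i<j<m$ with $\Delta_i\Delta_j<0$ and with all jumps strictly between them equal to zero.

Let $A$ agree with $\phi$ at $t_i$ and $t_j$. Then $\phi-A$ has the sign of $\Delta_i$ at $t_{i-1}$, and the sign of $\Delta_j$ at $t_{j+1}$. A small perturbation of $A$ preserves these signs, and gives $\phi-A$ the sign of $-\Delta_i$ at $t_i$ and the sign of $-\Delta_j$ at $t_j$. This produces three sign changes. $\square$

**Lemma 3 (Exchanging two rays).** *Let $\phi$ satisfy (5), and let $\Gamma,G,p,J,r$ be as in Section 3.*

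*(i) If $\phi$ is not conic, then $p$ takes at least two values on $J$.*

*(ii) For $t\in J$ and $\lambda>0$, the number $G(\lambda\Gamma(t))$ has the sign of $\lambda-1$.*

*(iii) Let $t_1,t_2\in J$ with $p(t_1)\ne p(t_2)$. Put $k=\sqrt{r(t_1)r(t_2)}$ and $M(u,v)=(kv,u/k)$. Then $G(M\Gamma(t_1))\,G(M\Gamma(t_2))<0$.*

*Proof.* (i) On the graph, $u+v\ge0$ and $u-v=t$, so

$$2\phi(t)-t=u+v=\sqrt{t^2+4p(t)}.$$

If $p$ is constant, $\phi$ is conic. Otherwise the continuous nonnegative function $p$ takes an interval of positive values.

(ii) All chords of $\phi$ have slopes in $[0,1]$, so $\phi(\lambda t)-\phi(t)=\xi(\lambda-1)t$ for some $\xi\in[0,1]$. Hence

$$G(\lambda\Gamma(t))=(\lambda-1)(\phi(t)-\xi t)=(\lambda-1)\big((1-\xi)u+\xi v\big),$$

and $u,v>0$ on $J$.

(iii) Write $(u_i,v_i)$ for the coordinates of $\Gamma(t_i)$, and let $\lambda=\sqrt{p(t_1)/p(t_2)}\ne1$. Substitution gives $kv_1=\lambda u_2$ and $u_1/k=\lambda v_2$, that is, $M\Gamma(t_1)=\lambda\Gamma(t_2)$. Since $M^2$ is the identity, $M\Gamma(t_2)=\lambda^{-1}\Gamma(t_1)$. Now apply (ii). $\square$

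## Appendix B: Wide Gaussian Networks with $\phi(0)=0$

**Proposition 1.** *In the setting of Theorem 1, suppose that $\phi(0)=0$ and that $\phi$ is not a leaky ReLU. For every $\sigma>0$ there is $c>0$ such that all unit vectors with $0\le x^\top y<1$ satisfy*

$$\lim_{d\to\infty}\lim_{\ell\to\infty}\mathbb P\big(F(x)\ne F(y)\big)=c.$$

*Proof.* Put $\psi(t)=\phi(\sigma t)$. The Hermite expansion of $\psi$ shows that $\kappa$ is a probability generating function with mean $\mathbb E\psi'(Z)^2/\mathbb E\psi(Z)^2$ [3].

Let $\psi_1,\psi_2$ be the odd functions which agree with $\psi$ on the positive and negative half-lines respectively. They are Lipschitz because $\psi(0)=0$. Writing $c_{ij}$ for their coefficients in the orthonormal Hermite basis, we have

$$\mathbb E\big[\psi'(Z)^2-\psi(Z)^2\big]=\frac12\sum_{i=1}^2\ \sum_{j\text{ odd}}(j-1)c_{ij}^2.$$

This is positive unless both $\psi_i$ are linear, which would make $\phi$ a leaky ReLU. Thus $\kappa$ generates a supercritical branching process. Its iterates converge on $[0,1)$ to the extinction probability $\rho_*<1$ [1, Chapter I]. Take $c=\pi^{-1}\arccos\rho_*$. $\square$

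## Appendix C: The Hypotheses of Theorem 3

The activation $\phi(t)=\sqrt{1+t_+^2}$ is not conic, yet every independent network using it satisfies the bound of Theorem 2(a).

To see this, note that in an independent network the incoming parameters and the outgoing weights of a unit can be negated separately. We may therefore average over the four activations $\pm\phi(\pm\,\cdot\,)$ at each nonlinear unit. At a point $h$, their values form the multiset $\{1,-1,r,-r\}$ with $r^2=1+h^2$. The inductive step in Stage 1 of Section 3 becomes

$$Q(x,1)\,Q(x,-1)\,Q(x,r)\,Q(x,-r),$$

which is a polynomial in $x$ of degree at most $4\deg Q$. The product over all $4^N$ choices thus has degree at most $4^N$. Since $\phi$ is Lipschitz, the root count is unchanged, and it gives $\mathbb E\,S(f\circ\gamma)\le D$.
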